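\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\textnormal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Cov}{\textnormal{Cov}}
\newcommand{\Var}{\textnormal{Var}}
\allowdisplaybreaks

\title{Causal Mediation Analysis with Multiple Treatments and\\
Polynomial Mediator Responses of Low Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural direct and indirect effects combine two treatment assignments for one individual, and an experiment does not usually identify them when latent confounders also modify the effects. In this article, we show that randomizing more treatments can remove this obstacle. Let each individual's mediator have linear main effects and two-way product interactions in $J$ randomized treatments, with coefficients that are unknown smooth functions of a $d$-dimensional latent confounder. Let the outcome be an additive polynomial in the treatments whose coefficients are random smooth functions of the mediator, arbitrarily dependent on the mediator response. If $J\ge 5(d+1)$, then for generic mediator coefficient functions the joint law of all potential mediators and all average natural effects are identified. Uniqueness holds among populations with polynomial mediator responses whose heterogeneity has \emph{any} dimension. The treatments must have full support, or vary over an open set if the outcome is polynomial in the mediator and tails are light. We prove an analogue for every interaction order, show that the result fails for $J\le d$, and give finite-sample confidence intervals for bounded polynomial models.
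\end{abstract}

\section{Introduction}

Randomization reveals whether a treatment changes an outcome. Mediation analysis asks how much of that change passes through an intermediate variable, and answers with the natural direct and indirect effects \citep{robins1992,pearl2001}. Two obstacles stand in the way. The mediator is not randomized, so latent variables may confound its relation with the outcome. Moreover, natural effects pair the outcome under one treatment level with the mediator under another. Even randomizing the mediator leaves them unidentified when treatment and mediator interact \citep{imai2013}. Sequential ignorability \citep{imai2010} assumes both obstacles away, and proximal methods rely on measured proxies of the confounders \citep{dukes2023}.

Another approach uses interactions as instruments \citep{tenhave2007,small2012,zheng2015}. \citet{li2020} observed that multiple treatments supply such instruments by themselves. If the treatments interact in producing the mediator but not in their direct action on the outcome, natural effects can be identified although every treatment has a direct effect. Their model has an additive confounder and a linear mediator effect that is common to all individuals. Later work on identification without excluded instruments also uses fixed structural coefficients \citep{gao2023}, or rules out effect modification by the confounder \citep{faleh2026}. Yet the indirect effect depends on whether the individuals whose mediator responds most are also those whose outcome is most sensitive to it. Such assumptions settle that question in advance.

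Allowing this dependence is difficult even with a valid instrument. Control function methods allow general heterogeneity in the outcome, but require the instrument to preserve the ranking of individuals in the first stage \citep{florens2008,imbens2009,masten2016}. They generally fail when first-stage heterogeneity has more than one dimension \citep{kasy2011}. With random coefficients in both stages, even the mean outcome coefficients are not all identified \citep{hoderlein2017}. Interactions add a further difficulty. The law of the coefficients of a linear regression can be recovered \citep{beran1992}, but this fails in general once products of the regressors are included \citep{masten2018}.

In this article, we show that the idea of \citet{li2020} survives such heterogeneity when there are enough treatments. We assume that individual responses are polynomials in the treatments, and that the outcome omits certain interactions among them. Theorem~\ref{thm:id} identifies the joint law of all potential mediators and all average natural effects when the treatment effects on the mediator lie on an unknown $d$-dimensional manifold that satisfies explicit regularity conditions. It needs treatments with full support, or with an open set in their support if the outcome is polynomial in the mediator and tails are light. It uses no excluded instrument, proxy, rank invariance or cross-world independence, and it permits treatment--mediator interactions. Competing populations are not required to have low-dimensional heterogeneity. Thus, within the model, the condition on the latent confounder is a property of the observed law. Theorem~\ref{thm:generic} shows that regularity is generic in factorial models once $J$ exceeds a constant multiple of $d+1$. For two-way interactions, $J\ge5(d+1)$ suffices. Theorem~\ref{thm:lower} shows that linear growth in $d$ is necessary.

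The main tool is a weighted average over treatment levels that selects, from an arbitrary population, the individuals whose mediator response lies on a given manifold. It is an analogue of Wiener's lemma, which recovers the atoms of a measure from its Fourier transform. Our estimates use Weyl differencing, as in \citet{birch1962}, and a Gaussian version of the argument of \citet{lovett2019} for subadditivity of analytic rank. \citet{grochenig2016} obtain uniqueness from few projections for measures on a given quadric, whereas our manifold is unknown. At the level of second moments, \citet{hermann2021} and \citet{botosaru2026} note that a degenerate coefficient law can restore identification.

\section{Preliminaries}

\subsection{Observed random variables}

For each individual we observe treatments $\bZ=(Z_1,\ldots,Z_J)\in\R^J$, a real mediator $M$ and a real outcome $Y$. The components of $\bZ$ may be dependent.

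\subsection{Potential outcomes and assumptions}

Let $M(\bz)$ and $Y(\bz,m)$ be jointly measurable potential outcomes, and put $Y(\bz)=Y(\bz,M(\bz))$. We assume that $M=M(\bZ)$ and $Y=Y(\bZ)$, and that $\bZ$ is independent of the whole collection of potential outcomes. A \emph{population} is a law for this collection. Two populations are \emph{equivalent} if they give the same law of $(\bZ,M,Y)$.

\subsection{Definitions of direct and indirect effects}

We use the definitions of \citet{li2020}. For $\bz=(z_j,\bz_{-j})$ and $\bz^*=(z_j^*,\bz_{-j})$, the conditional natural direct and indirect effects of treatment $j$ are
\begin{align*}
CNDE(z_j,z_j^*\mid\bz_{-j})&=\E\{Y(\bz,M(\bz))\}-\E\{Y(\bz^*,M(\bz))\},\\
CNIE(z_j,z_j^*\mid\bz_{-j})&=\E\{Y(\bz^*,M(\bz))\}-\E\{Y(\bz^*,M(\bz^*))\}.
\end{align*}
Their means over $\bZ_{-j}$, when these exist, are $NDE(z_j,z_j^*)$ and $NIE(z_j,z_j^*)$. It therefore suffices to identify $\E\{Y(\bz^*,M(\bz))\}$ for all $\bz$ and $\bz^*$.

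\section{Methods}

We first describe the model and prove the identification theorem. We then determine how many treatments it needs, and finally turn to inference.

\subsection{Causal models}

Let $\mathscr G_Y$ be the span of a given set of monomials in $\bz$ that includes the constant $1$. The leading case is the space of all additive polynomials $\sum_jp_j(z_j)$, which says that the treatments interact with each other only through the mediator. We consider the model
\begin{equation}\label{eq:model}
M(\bz)=V+G(\bz),\qquad
Y(\bz,m)=\sum_{l=1}^L\phi_l(\bz)B_l(m)+\eta(\bz,m).
\end{equation}
Here $V$ is a random intercept, $G$ is a random polynomial of bounded degree with $G(0)=0$, and $\phi_1,\ldots,\phi_L$ are distinct monomials in $\mathscr G_Y$. The degree bound and the list of monomials are unknown and may differ between populations. The $B_l$ are random $C^1$ functions on $\R$. For all $R$, $\bz$ and $\bz^*$ we assume
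\[
\E\sup_{|m|\le R}\{|B_l(m)|+|B_l'(m)|\}<\infty,\quad
\E|B_l(M(\bz))|<\infty,\quad
\E\{\eta(\bz^*,M(\bz))\mid V,G\}=0 .
\]
The dependence among $V,G,B_1,\ldots,B_L$ is unrestricted. With polynomial bases and a mediator error common to all treatment levels, the model of \citet{li2020} is a special case. There $G$ is not random, and the only $B_l$ that depends on $m$ is linear with a fixed slope.

Put $b_l(m;V,G)=\E\{B_l(m)\mid V,G\}$. We compute it from a regular conditional law, so that it is almost surely $C^1$ in $m$. Then
\begin{equation}\label{eq:effects}
\E\{Y(\bz^*,M(\bz))\}=\sum_l\phi_l(\bz^*)\,\E\{b_l(V+G(\bz);V,G)\}.
\end{equation}
The parameters to be identified are thus the law of $(V,G)$ and the functions $b_l$. We allow two kinds of design.

\begin{condition}\label{cond:design}
One of the following holds.
\begin{enumerate}
\item[(A)] The support of $\bZ$ is $\R^J$.
\item[(B)] The support of $\bZ$ contains a nonempty open set, the $B_l$ are polynomials of bounded degree with square-integrable coefficients, and $\E e^{c(|V|+\|G\|)}<\infty$ for some $c>0$.
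\end{enumerate}
\end{condition}

Here and below, the norm of a polynomial is the Euclidean norm of its coefficients.

\subsection{Identification of parameters}

Fix integers $D\ge2$ and $d\ge0$, and put
\[
k=d+1,\qquad r=2^Dk+1 .
\]
Let $\mathscr P$ be the space of real polynomials on $\R^J$ of degree at most $D$ with no constant term. The \emph{top part} of such a polynomial is its homogeneous part of degree $D$.

Call a homogeneous polynomial $P$ of degree $D$ \emph{rich} if there are $r$-dimensional subspaces $E_1,\ldots,E_{D-2}$ of $\R^J$ such that the quadratic form $\partial_{x_1}\cdots\partial_{x_{D-2}}P$ has rank at least $r$ for all nonzero $x_i\in E_i$. Here $\partial_x$ is the derivative in direction $x$. For $D=2$, this just says that $P$ has rank greater than $4k$. By compactness of the unit spheres of the $E_i$, the rich polynomials form an open set.

Let $O\subset\R^d$ be open and let $u\mapsto g_u$ be a $C^1$ map from $O$ to $\mathscr P$. Write $P_u$ for the top part of $g_u$. Define a polynomial map $\Phi_u:\R^J\to\R^k$ and its set of nonsingular zeros by
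\[
\Phi_u=\Big(P_u,\frac{\partial P_u}{\partial u_1},\ldots,\frac{\partial P_u}{\partial u_d}\Big),\qquad
N_u=\{y\in\R^J:\Phi_u(y)=0,\ \operatorname{rank}\nabla_y\Phi_u(y)=k\}.
\]
We call $u\in O$ \emph{regular} if
\begin{enumerate}
\item[(a)] $h\cdot\Phi_u$ is rich for every nonzero $h\in\R^k$;
\item[(b)] no nonzero element of $\mathscr G_Y$ vanishes on $N_u$;
\item[(c)] $g_{u'}=tg_u$ with $u'\in O$ and $t\in\R$ implies $u'=u$.
\end{enumerate}

\begin{condition}\label{cond:latent}
For some $D$, $d$, $O$ and $g$ as above, $G=g_U$, where the latent vector $U\in O$ is almost surely regular.
\end{condition}

None of $D$, $d$, $g$ or the law of $U$ needs to be known. The law of $U$ need not have a density, and $V$ and the $B_l$ need not be functions of $U$. Requirement (a) says that the interactions, and their changes with $U$, involve many treatments. Requirement (b) plays the role of the nested function spaces of \citet{li2020}. It implies $N_u\neq\emptyset$, because $1\in\mathscr G_Y$. Requirement (c) says that no latent type responds as a rescaled copy of another.

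\begin{theorem}\label{thm:id}
Suppose that a population follows model \eqref{eq:model} and satisfies Conditions~\ref{cond:design} and~\ref{cond:latent}. Consider any equivalent population that follows \eqref{eq:model} and satisfies the same case of Condition~\ref{cond:design}, but not necessarily Condition~\ref{cond:latent}. Then the two populations have the same law of $(V,G)$ and, almost surely, the same function $(\bz,m)\mapsto\sum_l\phi_l(\bz)b_l(m;V,G)$. In particular, they have the same joint law of $\{M(\bz)\}_{\bz\in\R^J}$ and the same natural direct and indirect effects.
\end{theorem}

The proof uses two lemmas. Let $X$ be an auxiliary standard normal vector in $\R^J$. For a real polynomial $\psi$ and a homogeneous polynomial $P$ of degree $D$, put
\[
K(\psi)=\E e^{i\psi(X)},\qquad \kappa(P)=\sup_{\deg R<D}|K(P+R)|,\qquad \gamma=r/2^{D-1}>2k,
\]
where $R$ ranges over real polynomials.

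\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(i)] For a compact set $\mathscr K$ of rich polynomials, there is $C$ such that $\kappa(\tau P)\le C(1+|\tau|)^{-\gamma}$ for all $P\in\mathscr K$ and $\tau\in\R$.
\item[(ii)] If $\psi_1,\psi_2\in\mathscr P$ have top parts $P_1,P_2$, then $|K(\psi_1)|\,|K(\psi_2)|\le\kappa\{2^{-D/2}(P_1-P_2)\}$.
\item[(iii)] $K(\psi)\to0$ as $\|\psi\|\to\infty$ in $\mathscr P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to treat a neighborhood of one rich polynomial, with subspaces $E_i$. For all $P$ in a small neighborhood and all $x_i\in E_i$, the $r$th largest singular value of the Hessian of $\partial_{x_1}\cdots\partial_{x_{D-2}}P$ is at least $c\prod_i|x_i|$, for some $c>0$.

Write $X=X_0+X_1+\cdots+X_{D-2}$ with independent centered normal terms. For $i\ge1$, the covariance of $X_i$ is $D^{-1}$ times the orthogonal projection onto $E_i$. The covariance $\Sigma$ of $X_0$ then satisfies $\Sigma\succeq(2/D)I$. Let $\psi=\tau P+R$, and let $X_i^0,X_i^1$ be independent copies of $X_i$. Applying the Cauchy--Schwarz inequality once for each $i\ge1$ gives
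\[
|K(\psi)|^{2^{D-2}}\le\Big|\E\exp\Big\{i\sum_{\omega\in\{0,1\}^{D-2}}(-1)^{|\omega|}\,
\psi\big(X_0+X_1^{\omega_1}+\cdots+X_{D-2}^{\omega_{D-2}}\big)\Big\}\Big| .
\]
The sum is a polynomial of degree at most two in $X_0$. Its quadratic part is $\tau\,\partial_{x_1}\cdots\partial_{x_{D-2}}P$, where $x_i=X_i^0-X_i^1$. If a real quadratic polynomial $q$ has Hessian $H$, diagonalization gives $|\E e^{iq(X_0)}|\le\prod_j(1+\sigma_j^2)^{-1/4}$, where the $\sigma_j$ are the eigenvalues of $\Sigma^{1/2}H\Sigma^{1/2}$. The right side is therefore at most
\[
C|\tau|^{-r/2}\prod_{i=1}^{D-2}\E|X_i^0-X_i^1|^{-r/2}.
\]
These expectations are finite because $\dim E_i=r>r/2$. Take the $2^{D-2}$th root and use $\kappa\le1$.

(ii) Let $X'$ be an independent copy of $X$. The vectors $(X\pm X')/\sqrt2$ are independent and standard normal, so
\[
K(\psi_1)\overline{K(\psi_2)}=\E\exp\Big[i\Big\{\psi_1\Big(\frac{X+X'}{\sqrt2}\Big)-\psi_2\Big(\frac{X-X'}{\sqrt2}\Big)\Big\}\Big].
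\]
Given $X'$, the phase is a polynomial in $X$ with top part $2^{-D/2}(P_1-P_2)$.

(iii) By passing to subsequences, we may consider $\psi_n=\tau_n\pi_n$ with $\tau_n\to\infty$ and $\pi_n\to\pi\ne0$ in $\mathscr P$. The set $\{\nabla\pi=0\}$ is closed and null. Approximate the normal density in $L^1$ by $f\in C_c^\infty(\{\nabla\pi\ne0\})$. For large $n$, integration by parts gives
\[
\Big|\int fe^{i\tau_n\pi_n}\Big|\le\tau_n^{-1}\int\big|\operatorname{div}\big(f\nabla\pi_n/|\nabla\pi_n|^2\big)\big|=O(\tau_n^{-1}).\qedhere
\]
\end{proof}

For $p=(t,u)$ put $\Gamma_p=tg_u$. Given $\chi\in C_c^\infty(\R^J)$, a compactly supported continuous function $w(p)$ and $\lambda\ge1$, define
\[
\Psi_\lambda^\chi(y)=\lambda^{Dk}\chi(y)\int w(p)e^{-i\Gamma_p(\lambda y)}\,dp,\qquad
T_\lambda^\chi(\psi)=\E\{\Psi_\lambda^\chi(X)e^{i\psi(\lambda X)}\}.
\]
The next lemma shows that $T^\chi_\lambda$ selects the polynomials $\Gamma_p$. Its bound holds on all of $\mathscr P$, which is why the heterogeneity of the competing population can be arbitrary.

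\begin{lemma}\label{lem:filter}
Let $u_0$ satisfy (a). There is an open ball $W\subset O$ about $u_0$ such that, with $\Omega=(\R\setminus\{0\})\times W$, the map $\Gamma$ is injective on $\Omega$ and the following hold for all $\chi\in C_c^\infty(\R^J)$ and $w\in C_c(\Omega)$.
\begin{enumerate}
\item[(i)] The function $c_\chi(u)=\int_{\R^k}\E\{\chi(X)e^{-ih\cdot\Phi_u(X)}\}\,dh$ is well defined and continuous on $W$.
\item[(ii)] $|T^\chi_\lambda(\psi)|$ is bounded uniformly in $\lambda\ge1$ and $\psi\in\mathscr P$, and
\[
\lim_{\lambda\to\infty}T^\chi_\lambda(\psi)=
\begin{cases}
w(t,u)\,|t|^{-d}c_\chi(u),&\psi=tg_u\text{ with }(t,u)\in\Omega,\\
0,&\psi\notin\Gamma(\Omega).
\end{cases}
\]
\item[(iii)] Let $y_0\in N_{u_0}$, $\chi\ge0$ and $\chi(y_0)>0$. If the support of $\chi$ is small enough, then $c_\chi(u_0)>0$. For every polynomial $\phi$, the ratio $c_{\chi\phi}(u_0)/c_\chi(u_0)$ tends to $\phi(y_0)$ as the support shrinks to $y_0$.
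\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that the closed $\delta$-neighborhood $\mathscr K$ of $\{h\cdot\Phi_{u_0}:|h|=1\}$ consists of rich polynomials. Choose $W$ so that $\|h\cdot(\Phi_u-\Phi_{u_0})\|\le\delta|h|/2$ for all $u\in W$ and all $h$. For $p=(t,u)$ and $p'=(t',u')$ in $\Omega$, put $h=(t-t',t'(u-u'))$. The polynomial
\[
tP_u-t'P_{u'}=(t-t')P_u+t'(P_u-P_{u'})
\]
is within $\delta|h|$ of $h\cdot\Phi_{u_0}$, as is seen by integrating along the segment from $u'$ to $u$. It therefore lies in $|h|\mathscr K$. Rich polynomials are nonzero, so $\Gamma$ is injective. Also $|h|\ge\min(1,|t'|)|p-p'|$, and Lemma~\ref{lem:gauss}(i) gives
\begin{equation}\label{eq:secant}
\kappa\{\tau(tP_u-t'P_{u'})\}\le C(1+|\tau|\,|p-p'|)^{-\gamma},
\end{equation}
uniformly for $p,p'$ in a compact subset of $\Omega$.

(i) Write $\chi(y)=\int\hat\chi(\xi)e^{i\xi\cdot y}d\xi$ with $\hat\chi\in L^1$. Since $D\ge2$, a linear phase does not change a top part. For $\psi\in\mathscr P$ with top part $P$, we get
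\begin{equation}\label{eq:amp}
|\E\{\chi(X)e^{i\psi(X)}\}|\le\|\hat\chi\|_1\,\kappa(P).
\end{equation}
As $h\cdot\Phi_u\in|h|\mathscr K$, the integrand defining $c_\chi(u)$ is bounded by $C(1+|h|)^{-\gamma}$ on $W$. Dominated convergence proves (i).

(ii) Let $S$ be the support of $w$. For fixed $\psi,\lambda,\xi$, put
\[
a(p)=\big|\E\exp[i\{(\psi-\Gamma_p)(\lambda X)+\xi\cdot X\}]\big| .
\]
Let $A_\lambda(\xi)$ be the maximum of $a$ on $S$, attained at $p_1$. In Lemma~\ref{lem:gauss}(ii) the top part of $\psi$ cancels, so \eqref{eq:secant} gives
\[
a(p)^2\le a(p)a(p_1)\le C(1+\lambda^D|p-p_1|)^{-\gamma},\qquad p\in S,
\]
with $C$ independent of $\psi$, $\lambda$ and $\xi$. Substituting $h=\lambda^D(p-p_1)$, we obtain
\begin{equation}\label{eq:bound}
|T^\chi_\lambda(\psi)|\le\|w\|_\infty\int|\hat\chi(\xi)|\int_{\R^k}\min\{A_\lambda(\xi),\,C(1+|h|)^{-\gamma/2}\}\,dh\,d\xi .
\end{equation}
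Since $\gamma/2>k$, this proves the uniform bound.

Suppose $\psi\notin\Gamma(\Omega)$. Then $\|\psi-\Gamma_p\|\ge c>0$ on $S$, so the phase in $a(p)$ has norm at least $c\lambda-|\xi|$. By Lemma~\ref{lem:gauss}(iii), $A_\lambda(\xi)\to0$ for each $\xi$. The right side of \eqref{eq:bound} tends to zero by dominated convergence.

Suppose instead that $\psi=\Gamma_{p_0}$ with $p_0=(t,u)\in\Omega$. Substitute $p=p_0+\lambda^{-D}h$ to get
\[
T_\lambda^\chi(\psi)=\int w(p_0+\lambda^{-D}h)\,\E\big[\chi(X)\exp\{i(\Gamma_{p_0}-\Gamma_{p_0+\lambda^{-D}h})(\lambda X)\}\big]\,dh .
\]
For fixed $h=(h_0,\ldots,h_d)$ and $X$, the terms of the phase of degree below $D$ are $O(\lambda^{-1})$. The phase thus tends to $-(h_0,th_1,\ldots,th_d)\cdot\Phi_u(X)$. By \eqref{eq:secant} and \eqref{eq:amp}, the integrand is bounded by $C(1+|h|)^{-\gamma}$. Dominated convergence and a rescaling of $h_1,\ldots,h_d$ give the stated limit.

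(iii) Near $y_0$ the map $\Phi_{u_0}$ is a submersion. For $\chi$ supported there, it sends $\chi$ times the normal law to a measure with a smooth compactly supported density. By Fourier inversion, $c_\chi(u_0)$ is $(2\pi)^k$ times the value of this density at $0$. By the coarea formula, it equals $\int_{N_{u_0}}\chi\,d\sigma$, where $\sigma$ does not depend on $\chi$ and has a positive continuous density with respect to surface measure. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
We mark the second population by a tilde. Adding zero coefficients if necessary, we use one list $\phi_1,\ldots,\phi_L$ for both.

\emph{Step 1: what the observed law determines.}
Let $\mu_\bz$ be the law of $M(\bz)$, and define the signed measure $\nu_\bz$ by
\[
\int\rho\,d\nu_\bz=\E\{\rho(M(\bz))Y(\bz)\}=\sum_l\phi_l(\bz)\,\E\{\rho(M(\bz))B_l(M(\bz))\}.
\]
By randomization, $\mu_\bz=\tilde\mu_\bz$ and $\nu_\bz=\tilde\nu_\bz$ for almost every $\bz$ under the law of $\bZ$. These equalities extend to all $\bz\in\R^J$. In case (A), this is because the integrals of each $\rho\in C_c(\R)$ are continuous in $\bz$. In case (B), every moment of the four measures is a polynomial in $\bz$, so corresponding moments agree everywhere. Each measure has an exponential moment in total variation and is determined by its moments.

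Next, $\tilde G\in\mathscr P$ almost surely. Otherwise, by Fubini's theorem, there is $y$ such that $\lambda\mapsto\tilde G(\lambda y)$ has degree above $D$ with positive probability. The variables $\lambda^{-D}\tilde M(\lambda y)$ would not be tight as $\lambda\to\infty$, whereas $\lambda^{-D}M(\lambda y)$ converges.

\emph{Step 2: the law of $(V,G)$.}
Let $u_0$ be regular and take $W$ from Lemma~\ref{lem:filter}. By parts (i) and (iii) of that lemma, we can choose $\chi$ and shrink $W$ so that $c_\chi\ne0$ on $W$. For $s\ne0$, Fubini's theorem gives
\[
\E\{e^{isV}T^\chi_\lambda(sG)\}=\E\Big\{\Psi^\chi_\lambda(X)\int e^{ism}\mu_{\lambda X}(dm)\Big\},
\]
and the same identity holds in the second population. The right sides agree by Step 1. By Lemma~\ref{lem:filter}(ii), the left side tends to the integral of $w(t,u)|t|^{-d}c_\chi(u)$ against the complex measure
\[
A\mapsto\E\big[e^{isV}1\{sG\in\Gamma(A)\}\big]
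\]
on the Borel subsets of $\Omega$. Since $w\in C_c(\Omega)$ is arbitrary, this measure is the same in both populations. Taking $A=\{s\}\times A_0$ yields
\[
\E\big[e^{isV}1\{G\in g(A_0)\}\big]=\E\big[e^{is\tilde V}1\{\tilde G\in g(A_0)\}\big]
\]
for all Borel $A_0\subset W$ and $s\ne0$, and by continuity for $s=0$. Hence the laws of $(V,G)$ and $(\tilde V,\tilde G)$ agree on $\R\times g(W)$.

Countably many such balls cover the regular points. The union of the corresponding sets $\R\times g(W)$ has probability one in the first population, and hence also in the second. The two laws are equal.

Let $O_0$ be a $\sigma$-compact set of regular points with $\Pr(U\in O_0)=1$. By (c), $g$ is injective on $O_0$, and its inverse there is Borel. Put $\tilde U=g^{-1}(\tilde G)$. Then $(\tilde V,\tilde U)$ has the law of $(V,U)$.

\emph{Step 3: the functions $b_l$.}
Put $\beta_l(m)=b_l(m;V,g_U)-\tilde b_l(m;V,g_U)$. These are random $C^1$ functions determined by $(V,U)$, and we must show that they vanish almost surely. Suppose not. Let $n$ be the largest degree of a monomial $\phi_l$ whose $\beta_l$ is not almost surely zero, and put $I=\{l:\deg\phi_l=n\}$.

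Fix $\rho\in C_c^\infty(\R)$ and put $F_l(t)=(2\pi)^{-1}\int\rho(m)\beta_l(m)e^{-itm}dm$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\int|F_l|$ is at most a constant times the $C^1$ norm of $\rho\beta_l$. Thus $\E\int|F_l|<\infty$. The equality $\nu_\bz=\tilde\nu_\bz$ and Fourier inversion give
\[
\sum_l\phi_l(\bz)\,\E\int F_l(t)e^{itV}e^{itg_U(\bz)}\,dt=0\qquad\text{for all }\bz\in\R^J.
\]
Take a regular $u_0$ and its ball $W$. Set $\bz=\lambda y$, multiply by $\Psi^\chi_\lambda(y)$ and integrate over the standard normal law of $y$. This gives
\[
\sum_l\lambda^{\deg\phi_l}\,\E\int F_l(t)e^{itV}\,T_\lambda^{\chi\phi_l}(tg_U)\,dt=0 .
\]
Divide by $\lambda^n$ and let $\lambda\to\infty$. The terms of degree above $n$ are zero. Those of degree below $n$ tend to zero by the uniform bound in Lemma~\ref{lem:filter}(ii). By (c), for $t\ne0$ we have $tg_U\in\Gamma(\Omega)$ exactly when $U\in W$. Therefore
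\[
\sum_{l\in I}\E\Big\{1\{U\in W\}\,c_{\chi\phi_l}(U)\int F_l(t)e^{itV}w(t,U)|t|^{-d}\,dt\Big\}=0 .
\]
Take $w(t,u)=|t|^dw_1(t)w_2(u)$ with $w_1\in C_c(\R\setminus\{0\})$ and $w_2\in C_c(W)$. The last equation then says that the continuous function
\[
(t,m)\mapsto e^{-itm}\,\E\Big\{w_2(U)e^{itV}\sum_{l\in I}c_{\chi\phi_l}(U)\beta_l(m)\Big\}
\]
integrates to zero against every $w_1(t)\rho(m)$. It is thus identically zero. Since $w_2$ and $t$ are arbitrary, uniqueness of Fourier transforms shows that, for each $m$ and $\chi$,
\begin{equation}\label{eq:system}
\sum_{l\in I}c_{\chi\phi_l}(U)\beta_l(m)=0\qquad\text{almost surely on }\{U\in W\}.
\end{equation}

By (b), the functions $\phi_l$, $l\in I$, are linearly independent on $N_{u_0}$. So there are points $y_j\in N_{u_0}$, $j\in I$, for which the matrix $\{\phi_l(y_j)\}$ is invertible. By Lemma~\ref{lem:filter}(iii), there are functions $\chi_j$ for which $\{c_{\chi_j\phi_l}(u)\}$ is invertible at $u=u_0$. By continuity it is invertible on a neighborhood $W'\subset W$ of $u_0$. Apply \eqref{eq:system} to these $\chi_j$ and to all rational $m$. It follows that $\beta_l\equiv0$ for all $l\in I$, almost surely on $\{U\in W'\}$. Countably many such neighborhoods cover $O_0$, which contradicts the choice of $n$.

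The statement about natural effects now follows from \eqref{eq:effects}.
\end{proof}

\subsection{The number of treatments}

Let $\mathscr H$ be the span of the products of $D$ distinct treatments, that is, the usual $D$-way interactions of a factorial model. For $\alpha=(\alpha_0,\ldots,\alpha_d)\in\mathscr H^k$, put
\[
g_u^\alpha=g_u+\alpha_0+u_1\alpha_1+\cdots+u_d\alpha_d .
\]
We call a property generic if it holds for every $g$ and Lebesgue-almost every $\alpha$. This is prevalence in the sense of \citet{sauer1991}.

\begin{theorem}\label{thm:generic}
Suppose that every monomial in $\mathscr G_Y$ involves fewer than $D$ distinct treatments. Suppose also that $J\ge5(d+1)$ if $D=2$, and that $J\ge D\{2^D(d+1)+1\}$ if $D\ge3$. Let $g:O\to\mathscr P$ be any $C^1$ map with top parts in $\mathscr H$, and let $U$ have any law on $O$. Then $G=g^\alpha_U$ satisfies Condition~\ref{cond:latent} for almost every $\alpha\in\mathscr H^k$. For these $\alpha$, Theorem~\ref{thm:id} applies to every population with $G=g^\alpha_U$ that follows \eqref{eq:model} and satisfies Condition~\ref{cond:design}.
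\end{theorem}

\begin{proof}
Fix $u\in O$. We show that $u$ is regular for almost every $\alpha$. The map $\alpha\mapsto\Phi_u^\alpha$ is an affine bijection of $\mathscr H^k$. For (a) and (b), it is therefore enough to consider almost every $\Phi\in\mathscr H^k$.

(a) We first count symmetric $n\times n$ matrices with zero diagonal and rank $q\ge1$. Each is $F^\top\Lambda F$, where $F$ is $q\times n$ of rank $q$ and $\Lambda$ is one of finitely many diagonal sign matrices. Each column $f$ of $F$ satisfies $f^\top\Lambda f=0$. The group preserving $\Lambda$ has dimension $q(q-1)/2$, acts freely on these $F$, and leaves $F^\top\Lambda F$ unchanged. So these matrices form a semialgebraic set of dimension at most $n(q-1)-q(q-1)/2$. Its codimension among symmetric matrices with zero diagonal is at least $(n-q)(n-q+1)/2$. For $n\ge r$, those of rank below $r$ thus have codimension at least
\[
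c=(n-r+1)(n-r+2)/2 .
\]

Let $E_1,\ldots,E_{D-2}$ be spanned by disjoint blocks of $r$ coordinates. Let $I_0$ be the remaining $n=J-(D-2)r$ coordinates. Fix unit vectors $h\in\R^k$ and $x_i\in E_i$, and send $\Phi$ to the $I_0\times I_0$ block of the Hessian of $\partial_{x_1}\cdots\partial_{x_{D-2}}(h\cdot\Phi)$. This linear map is onto the symmetric matrices with zero diagonal. Indeed, if coordinate $j_i$ of $x_i$ is nonzero, the derivatives turn $z_{j_1}\cdots z_{j_{D-2}}z_az_b$ into a nonzero multiple of $z_az_b$ for distinct $a,b\in I_0$. Letting $h$ and the $x_i$ vary, we see that the $\Phi$ violating (a) lie in a semialgebraic set of codimension at least
\[
c-d-(D-2)(r-1).
\]
This number is positive. If $D=2$, then $n-r+1\ge k$ and $c\ge k>d$. If $D\ge3$, then $n\ge2r$ and $r\ge2D$, so $c>r^2/2\ge Dr>d+(D-2)(r-1)$.

(b) Let $S$ be a set of $D-1$ indices, and let $y$ have exactly these coordinates nonzero. Then $\Phi(y)=0$. For $j\notin S$, the derivative $\partial\Phi/\partial y_j$ at $y$ is $\prod_{i\in S}y_i$ times the vector of coefficients of $z_j\prod_{i\in S}z_i$ in $\Phi$. There are $J-D+1>k$ such vectors. For almost every $\Phi$ they span $\R^k$ for every $S$, and then all these points $y$ lie in $N_u$. A polynomial vanishing on $N_u$ then vanishes on every coordinate subspace of dimension $D-1$. It has no monomial in fewer than $D$ distinct variables, so it is zero if it belongs to $\mathscr G_Y$.

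(c) A failure of (c) requires $P^\alpha_{u'}-tP^\alpha_u=0$ for some $t$ and some $u'\ne u$. The part of this expression that is linear in $\alpha$ is $(1-t)\alpha_0+\sum_a(u_a'-tu_a)\alpha_a$. Its scalar coefficients are not all zero, so it maps onto $\mathscr H$. The solutions $(\alpha,t,u')$ therefore form a $C^1$ manifold, possibly empty, of dimension $\dim\mathscr H^k+k-\dim\mathscr H$. Since $\dim\mathscr H\ge J-D+1>k$, its projection to $\mathscr H^k$ is null.

Requirement (a) and the spanning property used for (b) define open sets of pairs $(u,\alpha)$. The pairs violating (c) form a $\sigma$-compact set. Fubini's theorem now completes the proof.
\end{proof}

For example, ten treatments suffice when every main effect and two-way interaction in the mediator is a generic nonlinear function of one latent variable. The exceptional set of $\alpha$ does not depend on $V$ or on the outcome coefficients. The next result shows that the bound on $J$ cannot be lowered to $d$.

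\begin{theorem}\label{thm:lower}
Let $d\ge J$, and let $\mathscr G_Y$ contain all powers of $z_1$. Take $g_u(\bz)=u_1z_1+\cdots+u_Jz_J$ and $U$ uniform on $(0,1)^d$. For every $\alpha\in\mathscr H^k$ there are two populations that follow \eqref{eq:model} with $G=g^\alpha_U$, polynomial $B_l$ and bounded coefficients, and that are equivalent under every design. Their values of $CNDE(z_1,z_1^*\mid\bz_{-1})$ differ for almost every $(\bz,z_1^*)$.
\end{theorem}

\begin{proof}
Write $g^\alpha_u=\alpha_0+\sum_{j=1}^du_jf_j$ and $f=(f_1,\ldots,f_J)$. The Jacobian of $f$ at $0$ is the identity, so $f_1,\ldots,f_J$ are algebraically independent. The $J+1$ polynomials $z_1,f_1,\ldots,f_J$ in $J$ variables are algebraically dependent. Homogenizing a relation among them, we obtain homogeneous polynomials $R_0,\ldots,R_A$ of a common degree $n$, not all zero, with
\begin{equation}\label{eq:relation}
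\sum_{a=0}^Az_1^aR_a(1,f(\bz))=0\qquad\text{for all }\bz .
\end{equation}
Let $Y(\bz,m)=m^n\sum_aC_az_1^a$. Give $(V,U,C_0,\ldots,C_A)$ one of the two densities
\[
1\pm\epsilon\sum_a\partial_{c_a}R_a(\partial_v,\partial_{u_1},\ldots,\partial_{u_J})\,\zeta(v,u,c)
\]
on the open unit cube. Here $\zeta$ is smooth and compactly supported with integral one, and $\epsilon>0$ is small. In both cases $(V,U)$ is uniform.

The pair $(M(\bz),Y(\bz))$ is a function of $V+\sum_jU_jf_j(\bz)$ and $\sum_aC_az_1^a$. The perturbation changes the joint characteristic function of these two variables by a multiple of the left side of \eqref{eq:relation}. Hence the populations are equivalent. On the other hand, integration by parts shows that the two values of $\E\{Y(\bz^*,M(\bz))\}$ differ by
\[
2\epsilon(-1)^{n+1}n!\sum_a(z_1^*)^aR_a(1,f(\bz)).
\]
By algebraic independence, this is a nonzero polynomial in $(\bz,z_1^*)$.
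\end{proof}

\subsection{Estimation and inference}

Because Theorem~\ref{thm:id} does not restrict the heterogeneity of competing populations, an estimator does not have to search for $d$ or $g$. Assume case (B) with known bounds on all degrees and on $|\bZ|$ and $|Y|$. Assume also that the vector of coefficients of $(V,G,B_1,\ldots,B_L)$ lies in a known compact box $\mathscr A$, and let $F_0$ be its law.

For $a\in\mathscr A$, let $M_a(\bz)$ and $Y_a(\bz)$ be the responses given by \eqref{eq:model} with $\eta=0$. For a law $F$ on $\mathscr A$, let $\theta(F)$ be a fixed conditional natural effect. It is the integral of a polynomial in $a$. List the monomials in $(\bz,m,y)$ of degree at most one in $y$ as $f_1,f_2,\ldots$. Scale each to be at most one in absolute value on all possible observations and responses. For an independent sample of size $n$, put
\[
\Delta_n(F)=\sum_{j\ge1}2^{-j}\Big|\frac1n\sum_{i=1}^n\Big\{f_j(\bZ_i,M_i,Y_i)-\int f_j(\bZ_i,M_a(\bZ_i),Y_a(\bZ_i))\,F(da)\Big\}\Big| .
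\]
Let $\hat F_n$ minimize $\Delta_n$ over all laws on $\mathscr A$. For $0<\epsilon<1$, put $\mathcal I_n=\{\theta(F):\Delta_n(F)\le1/(\epsilon\sqrt n)\}$. By convexity, $\mathcal I_n$ is an interval, possibly empty.

\begin{theorem}\label{thm:inference}
In this bounded model, $\Pr\{\theta(F_0)\in\mathcal I_n\}\ge1-\epsilon$ for every $n$ and every population. If Condition~\ref{cond:latent} also holds, then almost surely $\theta(\hat F_n)\to\theta(F_0)$, and $\mathcal I_n$ is eventually contained in every neighborhood of $\theta(F_0)$.
\end{theorem}

\begin{proof}
At $F=F_0$, each integral in $\Delta_n$ is the conditional mean of $f_j(\bZ_i,M_i,Y_i)$ given $\bZ_i$, because $f_j$ is affine in $y$. Each term in braces has mean zero and variance at most one. Hence $\E\Delta_n(F_0)\le n^{-1/2}$, and Markov's inequality gives the coverage.

Define $\Delta$ by replacing sample means with expectations. Each integral in $\Delta_n$ is a polynomial in $\bZ_i$ whose coefficients are bounded and weakly continuous in $F$. So $\Delta$ is weakly continuous, and the strong law gives $\sup_F|\Delta_n(F)-\Delta(F)|\to0$ almost surely. If $\Delta(F)=0$, then $F$ reproduces all moments of $\mu_\bz$ and $\nu_\bz$ on the support of $\bZ$. In case (B), the proof of Theorem~\ref{thm:id} uses nothing else about the observed law, so $\theta(F)=\theta(F_0)$. The set of laws on $\mathscr A$ is weakly compact and $\theta$ is weakly continuous. It follows that $\theta(F_n)\to\theta(F_0)$ along any sequence with $\Delta_n(F_n)\to0$, which proves the remaining claims.
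\end{proof}

\section{Examples}

We give two analytic examples. The first treats discrete treatments under a narrower model. The second shows that Theorem~\ref{thm:generic} does have exceptional cases.

\paragraph{Example 1.}
Let every combination of three levels of each treatment have positive probability. Suppose that
\[
M(\bz)=V+\ell(\bz)+Q(\bz),\qquad Y(\bz,m)=C_0+c(\bz)+Bm,
\]
where $\ell$ and $c$ are random linear forms and $Q$ is a random combination of two-way products. All coefficients have third moments and may be arbitrarily dependent.

The functions $\E M(\bz)$, $\E Y(\bz)$, $\Var\{M(\bz)\}$ and $\Cov\{M(\bz),Y(\bz)\}$ are polynomials of degree at most two in each $z_j$, so they are identified. Their homogeneous parts identify $\E\ell(y)$, $q(y)=\E Q(y)$, $e(y)=\E\{BQ(y)\}$, $\Var\{Q(y)\}$, and the cubic part of the covariance,
\[
s(y)=\Cov\{Q(y),c(y)+B\ell(y)\}+\Cov\{\ell(y),BQ(y)\}.
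\]
On the identified set $N=\{y:\Var\{Q(y)\}=0,\ q(y)\ne0\}$ we have $Q(y)=q(y)$ almost surely, and hence
\[
\E\{B\ell(y)\}=\frac{s(y)+e(y)\,\E\ell(y)}{q(y)} .
\]
If $N$ spans $\R^J$, this identifies the linear form $\E(B\ell)$. Subtracting it from the linear part of $\E Y(\bz)$ gives $\E c$, and so all natural direct and indirect effects.

Suppose now that $Q=Q_0+U_1Q_1+\cdots+U_dQ_d$ with fixed unknown $Q_a$. Every $Q_a$ vanishes at each coordinate vector. If $J\ge d+2$, then for almost every $(Q_0,\ldots,Q_d)$ their gradients there are linearly independent. By the implicit function theorem, $N$ has points arbitrarily near each coordinate vector, and so spans $\R^J$. In this model, $d+2$ three-level treatments generically suffice.

\paragraph{Example 2.}
Let $J\ge2$ be arbitrary, let $Q$ be a fixed nonzero combination of two-way products, and let $U$ be uniform on $(0,2\pi)$. For either choice of sign, put
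\[
A=\mp\sin U,\qquad B=\frac{\sin U}{2+\cos U},\qquad C=\pm\cos U-AB,
\]
and let $M(\bz)=Az_1+(2+\cos U)Q(\bz)$ and $Y(\bz,m)=Cz_1+Bm$. Then
\[
M(\bz)-2Q(\bz)+iY(\bz)=e^{iU}\{Q(\bz)\pm iz_1\}
\]
is uniform on the same circle for both signs, so the two populations are equivalent. Their natural direct effects per unit of $z_1$ are $\E C=\pm(2-\sqrt3)$. Here the confounder only rescales a single interaction pattern, and requirement (a) fails. This is the kind of nonidentification found by \citet{hoderlein2017} with one instrument.

\section{Conclusion}

In this article, we have shown that multiple randomized treatments can identify natural effects when latent confounders modify both stages of the mediation. For polynomial factorial responses with $d$-dimensional heterogeneity in the treatment effects on the mediator, a number of treatments linear in $d$ is generically sufficient under Condition~\ref{cond:design}, and $d$ treatments are not. Within the model, the observed law then determines the joint law of the potential mediators, including the fact that its heterogeneity is low-dimensional.

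The polynomial form of the individual responses and the restriction $\mathscr G_Y$ on direct interactions remain assumptions. The main theorem needs continuously varying treatments, and in case (B) it extrapolates from their observed range. We have proved consistency but no rate of convergence, and we have not studied computation. For two-way interactions, the exact number of treatments needed between $d+1$ and $5(d+1)$ remains open.

\end{document}
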